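\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}

\def\EE{\mathbb E}
\def\RR{\mathbb R}
\def\bth{\boldsymbol{\theta}}

\begin{document}
\title{A Short Proof of Posterior Concentration\\ for Sparse Sequence Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ouyang and Liang (2017) showed that a fractional posterior based on a two-group Gaussian mixture prior concentrates almost surely around a sparse mean vector at the minimax rate. We prove their theorem from first principles in four displayed formulas. Once the prior is recentered at the truth, Jensen's inequality removes the noise from the normalizing constant, and the expected posterior mass of a set can be bounded directly. No concentration inequality, law of large numbers, small-ball estimate or exceptional event is needed. The companion theorems on the posterior mean and the sparsity level follow in one line each. A separate argument extends the main theorem to weights and centers estimated from the data.
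\end{abstract}

\section{Introduction}

Suppose that we observe $X^n=(X_1,\dots,X_n)$, where
\begin{equation}\label{eq:model}
X_i=\theta_i^\ast+e_i,\qquad e=(e_1,\dots,e_n)\sim\textsf{N}(0,I_n),
\end{equation}
and only $s_n=o(n)$ entries of $\bth^\ast$ differ from zero. Under squared error loss, the minimax risk has order $\varepsilon_n=s_n\log(n/s_n)$ \citep{DJHS}.

\citet{OL} give each coordinate a prior that mixes an atom at zero with $T$ Gaussian components, and they raise the likelihood to a power $\kappa<1$. Their main theorem says that, for suitable centers and weights, the posterior mass outside a ball of squared radius $M\varepsilon_n$ about $\bth^\ast$ tends to zero almost surely.

Most of their proof is a lower bound for the normalizing constant $D_n$ of the posterior. They evaluate the Gaussian convolutions, which leaves two random sums of squares. One is controlled by a chi-square tail inequality and the other by the law of large numbers. The resulting bound has a random remainder, and the numerator is then given an almost sure bound of its own.

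In this paper we show that these stochastic estimates can all be dropped. The noise enters the log-likelihood ratio only through $\langle e,\bth-\bth^\ast\rangle$, and this term averages to zero under any distribution of $\bth$ with mean $\bth^\ast$. Moving one component of the prior to $\bth^\ast$ therefore gives a lower bound for $D_n$ that holds for \emph{every} data vector. The only fact about the noise that is used afterwards is its moment generating function.

Section 2 states the results for fixed weights and centers, which is the setting of the original theorem. Section 3 treats estimated ones. The proofs follow the conclusions in Section 4 and rely on none of the cited papers. Before starting, we describe the closest earlier work and what is borrowed from it.

\begin{itemize}
\item The argument of \citet{OL} is modeled on \citet{MW}, who take the fractional likelihood from \citet{WH}. We keep the elementary calculations of \citet{MW}: the truncation of the beta integral, the beta tail bound, and the mean of the fractional likelihood ratio. Each is written out below.

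\item Jensen's inequality is a standard tool for normalizing constants, and \citet{CV} use it in model \eqref{eq:model}. Recentering so that the noise term vanishes is the device of \citet[Lemma 2]{CSV}, who apply it to Laplace priors and ordinary posteriors. \citet[Lemma 1]{MMW} also work with a sure lower bound, obtained by direct integration for a fractional posterior whose prior is centered at least squares estimates. Our observation is that recentering applies to the Gaussian mixture prior, where its cost is proportional to the within-cluster sum of squares that \citet{OL} assume to be small.

\item General theorems for fractional posteriors are given by \citet{BPY}, \citet{AR} and \citet{LTCR}. One route in this theory bounds the prior mass of a Kullback--Leibler ball and controls $D_n$ by Chebyshev's inequality. In Theorem 3.2 of \citet{BPY} this leaves an exceptional probability of order $1/\varepsilon_n$ in our notation, which is not summable. The other route uses the variational formula for relative entropy. Their Theorem 3.5 bounds the posterior expected loss in this way, and Markov's inequality then gives posterior mass $O(1/M)$ rather than $o(1)$. Either statement needs an additional argument, as well as a calculation for the present prior, to give the almost sure theorem with fixed $M$.
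\end{itemize}

\section{Main Results}

Fix $\kappa\in(0,1)$, $\alpha>0$, $\sigma^2>0$ and a positive integer $T$. The prior $\Pi$ is given by
\begin{equation}\label{eq:prior}
w\sim\textsf{Beta}(\alpha n,1),\qquad
\theta_i\mid w\ \overset{\text{iid}}{\sim}\ w\delta_0+(1-w)\sum_{t=1}^T w_t\,\textsf{N}(m_t,\sigma^2).
\end{equation}
In this section the probability vector $w_{1:T}$ and the centers $m_{1:T}$ are nonrandom, although they may change with $n$. The $\kappa$th power of the likelihood ratio of $\bth$ to $\bth^\ast$ is
\[
R(\bth)=\exp\Big\{\kappa\langle e,\bth-\bth^\ast\rangle-\frac{\kappa}{2}\|\bth-\bth^\ast\|^2\Big\},
\]
and the fractional posterior is
\[
Q_n(A)=\frac1{D_n}\int_A R\,d\Pi,\qquad D_n=\int R\,d\Pi .
\]
We use the same symbols $\Pi$ and $Q_n$ for the joint prior and posterior of $(w,\bth)$.

Let $S^\ast=\{i:\theta_i^\ast\neq0\}$ and $s_n=|S^\ast|$. All limits are taken as $n\to\infty$ with $s_n\to\infty$ and $s_n=o(n)$. The vectors $X^n$ are defined on one probability space, with arbitrary dependence between different $n$. Assign a component $t_i\in\{1,\dots,T\}$ to each $i\in S^\ast$, and put $d=(m_{t_i}-\theta^\ast_i)_{i\in S^\ast}$. The two hypotheses of \citet{OL} are as follows.

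\begin{condition}\label{c1}
$\|d\|^2=\sum_{i\in S^\ast}(\theta_i^\ast-m_{t_i})^2=o(\varepsilon_n)$.
\end{condition}

\begin{condition}\label{c2}
$\min_{1\le t\le T}w_t\ge Cs_n/n$ for a constant $C>0$.
\end{condition}

The first step is a deterministic inequality.

\begin{lemma}\label{lem}
Suppose that Condition \ref{c2} holds and $1\le s_n\le n/2$. Then for every $X^n\in\RR^n$,
\[
D_n\ge e^{-L_n},\qquad L_n=2\varepsilon_n+\frac{\|d\|^2}{2\sigma^2}+Bs_n,
\]
where $B$ depends only on $\kappa,\alpha,\sigma^2$ and $C$.
\end{lemma}

Since $s_n=o(\varepsilon_n)$, Condition \ref{c1} gives $L_n=(2+o(1))\varepsilon_n$. This bound is nonrandom, so it can be taken outside an expectation. Doing so proves the main theorem of \citet{OL} with an explicit constant. Write
\[
c=\frac{\kappa(1-\kappa)}2,\qquad
A_{M\varepsilon_n}=\{\bth\in\RR^n:\|\bth-\bth^\ast\|^2>M\varepsilon_n\}.
\]

\begin{theorem}\label{thm:main}
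Under Conditions \ref{c1} and \ref{c2}, $Q_n(A_{M\varepsilon_n})\to0$ almost surely for every $M>2/c$.
\end{theorem}

The same calculation yields their other two theorems. The first concerns the posterior mean $\hat\bth=\int\bth\,dQ_n$.

\begin{theorem}\label{thm:mean}
Under Conditions \ref{c1} and \ref{c2}, $\EE_{\bth^\ast}\|\hat\bth-\bth^\ast\|^2\le(2/c+o(1))\,\varepsilon_n$.
\end{theorem}

The second concerns the weight given to nonzero coordinates.

\begin{theorem}\label{thm:dim}
Under Conditions \ref{c1} and \ref{c2}, $\EE_{\bth^\ast}Q_n(1-w>K\varepsilon_n/n)\to0$ for every $K>2/\alpha$.
\end{theorem}

\section{Estimated Weights and Centers}

\citet{OL} take $w_{1:T}$ and $m_{1:T}$ to be fixed in their theory, but estimate them from $X^n$ in their implementation. With estimated parameters, the expectation over the data can no longer be exchanged with the integral over the prior. Lemma \ref{lem} is unaffected, because it holds for each data vector separately. For the numerator we replace $\Pi$ by one nonrandom measure that dominates all the priors \eqref{eq:prior}.

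\begin{theorem}\label{thm:eb}
Let $w_{1:T}$, $m_{1:T}$ and the labels $t_i$ be measurable functions of $X^n$. Suppose that, almost surely, Condition \ref{c1} holds and Condition \ref{c2} holds for all large $n$. Then $Q_n(A_{M\varepsilon_n})\to0$ almost surely for every $M>2/c$.
\end{theorem}

This extension is not used in Section 2. The dominating measure is a version of the maximized likelihood of \citet{Sh}, and the counting step comes from the method of types \citep{Cs}. For general theories of posteriors with estimated hyperparameters, see \citet{DRRS} and \citet{ZG}.

\section{Conclusions and Discussions}

Posterior concentration for the prior \eqref{eq:prior} reduces to a beta integral, Jensen's inequality and the normal moment generating function. The proof also shows what each hypothesis pays for. In the exponent $L_n$, choosing the correct support costs $\varepsilon_n$ to first order. Choosing the correct components costs at most another $\varepsilon_n$, by Condition \ref{c2}. Moving those components to the truth costs $\|d\|^2/(2\sigma^2)$, which is negligible by Condition \ref{c1}.

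The proofs of Theorems \ref{thm:main}--\ref{thm:dim} never use that $T$ is fixed, and they apply with larger constants if $\|d\|^2=O(\varepsilon_n)$. As in the original theorem, we assume $\kappa<1$ and $\sigma^2>0$. We make no claim that a particular clustering algorithm satisfies the hypotheses of Theorem \ref{thm:eb}.

\section*{Proofs}

Throughout, $n$ is large enough that $1\le s_n\le n/2$.

\subsection*{Proof for Lemma \ref{lem}}

Write $s=s_n$ and $\gamma=s/n$, so that $\gamma^s=e^{-\varepsilon_n}$. Let $\pi^\ast$ be the prior probability that each coordinate $i\in S^\ast$ is drawn from component $t_i$ and all the others from $\delta_0$. Use Condition \ref{c2} and $w^{n-s}\ge w^n$, and integrate only over $w\le1-\gamma$:
\begin{equation}\label{eq:beta}
\begin{split}
\pi^\ast&=\Big(\prod_{i\in S^\ast}w_{t_i}\Big)\int_0^1w^{n-s}(1-w)^s\,\alpha n\,w^{\alpha n-1}\,dw\\
&\ge(C\gamma^2)^s\int_0^{1-\gamma}\alpha n\,w^{(1+\alpha)n-1}\,dw
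=\frac{\alpha}{1+\alpha}\,C^s e^{-2\varepsilon_n}(1-\gamma)^{(1+\alpha)n}.
\end{split}
\end{equation}

Given this choice of components, $\bth-\bth^\ast$ vanishes outside $S^\ast$ and has law $\textsf{N}(d,\sigma^2I_s)$ on $S^\ast$. The density of this law with respect to $\rho=\textsf{N}(0,\sigma^2I_s)$ is $h\mapsto\exp\{\langle d,h\rangle/\sigma^2-\|d\|^2/(2\sigma^2)\}$. Hence
\begin{equation}\label{eq:jensen}
\begin{split}
D_n&\ge\pi^\ast\int\exp\Big\{\Big\langle\kappa e_{S^\ast}+\frac d{\sigma^2},\,h\Big\rangle-\frac\kappa2\|h\|^2-\frac{\|d\|^2}{2\sigma^2}\Big\}\,\rho(dh)\\
&\ge\pi^\ast\exp\Big\{-\frac{\kappa\sigma^2s}{2}-\frac{\|d\|^2}{2\sigma^2}\Big\}.
\end{split}
\end{equation}
The second step is Jensen's inequality; the linear term has $\rho$-mean zero whatever the value of $e$. Since $(1-\gamma)^n\ge e^{-2s}$ for $\gamma\le1/2$, and $s\ge1$, the lemma follows with $B=\log\frac{1+\alpha}{\alpha C}+2(1+\alpha)+\kappa\sigma^2/2$. \qed

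\subsection*{Proof for Theorem \ref{thm:main}}

The formula $\EE\exp\langle e,u\rangle=\exp(\|u\|^2/2)$ gives $\EE_{\bth^\ast}R(\bth)=\exp(-c\|\bth-\bth^\ast\|^2)$. By Lemma \ref{lem} and Tonelli's theorem, every measurable $f(w,\bth)\ge0$ therefore satisfies
\begin{equation}\label{eq:key}
\EE_{\bth^\ast}\int f\,dQ_n\le e^{L_n}\int f\,e^{-c\|\bth-\bth^\ast\|^2}\,d\Pi .
\end{equation}
Taking $f$ to be the indicator of $A_{M\varepsilon_n}$ gives
\begin{equation}\label{eq:tail}
\EE_{\bth^\ast}Q_n(A_{M\varepsilon_n})\le e^{L_n-cM\varepsilon_n}=e^{-(cM-2-o(1))\varepsilon_n}.
\end{equation}
The function $x\log(n/x)$ increases on $(0,n/3]$. So for each fixed $k\ge1$ we eventually have $\varepsilon_n\ge k\log(n/k)$, and thus $\varepsilon_n/\log n\to\infty$. As $cM>2$, the bound \eqref{eq:tail} is summable. The series $\sum_nQ_n(A_{M\varepsilon_n})$ then has finite mean, so its terms tend to zero almost surely. \qed

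\subsection*{Proof for Theorem \ref{thm:mean}}

The function $f(\bth)=e^{c\|\bth-\bth^\ast\|^2}$ is convex. Jensen's inequality and \eqref{eq:key} give
\[
\exp\big\{c\,\EE_{\bth^\ast}\|\hat\bth-\bth^\ast\|^2\big\}\le\EE_{\bth^\ast}f(\hat\bth)\le\EE_{\bth^\ast}\int f\,dQ_n\le e^{L_n}.
\]
Now take logarithms. \qed

\subsection*{Proof for Theorem \ref{thm:dim}}

Let $\delta=K\varepsilon_n/n$, which is less than one for large $n$. By \eqref{eq:key},
\[
\EE_{\bth^\ast}Q_n(1-w>\delta)\le e^{L_n}\Pi(w<1-\delta)=e^{L_n}(1-\delta)^{\alpha n}\le e^{L_n-\alpha K\varepsilon_n}.
\]
This tends to zero because $\alpha K>2$. \qed

\subsection*{Proof for Theorem \ref{thm:eb}}

We first construct a nonrandom measure $\bar\Pi$ on $\RR^n$ such that $\Pi\le\bar\Pi$ for all weights and centers. Let $z\in\{0,\dots,T\}^n$ record the component from which each coordinate is drawn, with $0$ standing for $\delta_0$, and put $J_t=\{i:z_i=t\}$. Let $N(z)$ be the number of label vectors having the same counts $(|J_1|,\dots,|J_T|)$ as $z$. These vectors are equally likely under \eqref{eq:prior}, so $z$ has prior probability at most $1/N(z)$. The sum $\sum_z1/N(z)$ is the number of possible count vectors, which is at most $(n+1)^T$.

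Given $z$, the blocks $\bth_{J_t}$ are independent. On a block with $t\ge1$ and $k=|J_t|\ge1$, use orthonormal coordinates $y_1,\dots,y_k$ whose first axis points along $(1,\dots,1)$. With $\phi_\sigma$ denoting the $\textsf{N}(0,\sigma^2)$ density, the block has prior density
\begin{equation}\label{eq:envelope}
\phi_\sigma(y_1-\sqrt k\,m_t)\prod_{j=2}^k\phi_\sigma(y_j)\ \le\ \phi_\sigma(0)\prod_{j=2}^k\phi_\sigma(y_j).
\end{equation}
Let $\nu_z$ be the product of the point mass at zero on $J_0$ and, on each other nonempty block, the measure whose density is the right side of \eqref{eq:envelope}. Then $\bar\Pi=\sum_z\nu_z/N(z)$ is $\sigma$-finite and has the required property.

Choose $a>0$ and $\lambda>2$ with $(c-a)M>\lambda$. On each block in \eqref{eq:envelope} we have $\|\bth_{J_t}-\bth^\ast_{J_t}\|^2\ge(y_1-y_1^\ast)^2$, where $y_1^\ast$ is the first coordinate of $\bth^\ast_{J_t}$. The integral of $e^{-a(y_1-y_1^\ast)^2}$ against the right side of \eqref{eq:envelope} is $\phi_\sigma(0)\sqrt{\pi/a}=(2a\sigma^2)^{-1/2}$. With $b=\max\{1,(2a\sigma^2)^{-1/2}\}$, it follows that
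\[
\int e^{-a\|\bth-\bth^\ast\|^2}\,d\bar\Pi\le b^T(n+1)^T.
\]
Put $U_n=e^{\lambda\varepsilon_n}\int_{A_{M\varepsilon_n}}R\,d\bar\Pi$. By Tonelli's theorem,
\[
\EE_{\bth^\ast}U_n=e^{\lambda\varepsilon_n}\int_{A_{M\varepsilon_n}}e^{-c\|\bth-\bth^\ast\|^2}\,d\bar\Pi
\le b^T(n+1)^T\,e^{-\{(c-a)M-\lambda\}\varepsilon_n}.
\]
This is summable because $\varepsilon_n/\log n\to\infty$, so $U_n\to0$ almost surely. Finally, apply Lemma \ref{lem} to the realized weights, centers and labels. Almost surely $D_n\ge e^{-\lambda\varepsilon_n}$ for all large $n$, and then $Q_n(A_{M\varepsilon_n})\le U_n$. \qed

\end{document}
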